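# Reward and punishment in eco-evolutionary repeated games: The incentives that protect the commons for every finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive dynamics of an infinitely repeated donation game with implementation errors, coupled to a renewable resource. An institution rewards unilateral cooperation and punishes unilateral defection. For balanced resource feedback, we determine exactly which incentives avert the tragedy of the commons from every initial strategy, whichever finite automaton serves as the players' memory. At the depleted state, reward plus punishment must equal benefit plus cost, and cost ≤ punishment ≤ reward must hold. If the equality is missed by any amount, then for a suitable memory and all small error rates, an open set of trajectories exhausts the resource with arbitrarily little cooperation on average. This occurs even when cooperation is a dominant action and every equilibrium at the depleted state is highly cooperative. For rewards smaller than the benefit, the same classification holds within the standard memory-$m$ strategy spaces.

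**An institution that manages a common resource can set rewards and fines, but it cannot decide how much its members remember about one another. One would expect strong enough incentives to work regardless. We show that strength gives no such guarantee. Any remaining difference between the payoffs of a cooperator and a defector who meet can drive an endless evolutionary oscillation. The oscillation maintains threats that no equilibrium could maintain, and these threats suppress cooperation. Only incentives that remove the difference exactly can be immune.**

## I. Introduction

Models of game–environment feedback describe the tragedy of the commons (ToC) [1] as the joint outcome of changing behaviour and a changing resource [2]. Rewards and punishments have been compared in such models for one-shot games [3]. Mandal *et al.* [4] extended the comparison to direct reciprocity, using the adaptive dynamics [5] of reactive strategies. They asked which incentives exclude complete depletion for every initial strategy, and reported an unbounded open region of such incentives.

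Reactive strategies record only the opponent's last action. Without a resource, adaptive dynamics has been analysed for memory-one strategies [6], and its symmetries are known for longer memories [7]. Simulations of a different evolutionary process suggest that a second round of memory helps cooperation [8]. These studies leave open whether any incentive gives a guarantee that does not depend on the players' memory.

Equilibrium theory suggests that many should. Bounded-memory equilibria approximate the feasible payoffs above the minmax value [9], and gradient learning can converge to them [10]. A large reward raises the minmax value and so removes the uncooperative equilibria.

We show that removing them is insufficient, and we find all the incentives that do give a guarantee. They form a line segment on the boundary of the region of Ref. [4]. The sufficiency proof uses Sandholm's idea of pricing externalities so that the dynamics acquires a potential [11]. The main work is the converse, which requires persistent cycles with payoffs that may lie far below the minmax value. Cycles are known to preserve dominated strategies in specially constructed one-shot games under other dynamics [12, 13]. Here the stage game is a given $2\times2$ game, and selection acts on every component of the strategy.

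Section II sets up the model and Sec. III states the results. Section IV treats incentives that equalize the two players' payoffs, and Sec. V treats all others. We conclude in Sec. VI. Two longer arguments are given in the appendices.

## II. The Model

A round has an outcome $s\in\{CC,CD,DC,DD\}$, with the focal player's action written first. A bar exchanges the players. As in Ref. [4], the payoff $\pi_n(s)$ at resource state $n\in[0,1]$ is read from

$$
\Pi_n=(1-n)\begin{bmatrix}b_0-c&-c+\rho_0^+\\ b_0-\rho_0^-&0\end{bmatrix}+n\,\Pi_1 ,\qquad b_0>c>0. \tag{1}
$$

We call the reward and punishment $(\rho_0^+,\rho_0^-)$ a *scheme*. The replete-state matrix $\Pi_1$ is arbitrary.

A *memory* is a finite set $H$ of states with an involution $h\mapsto\bar h$ and an update rule $(h,s)\mapsto hs$. We require that $\overline{hs}=\bar h\bar s$ and that every state can be reached from every other. When the focal player is in state $h$, the opponent is in the mirror state $\bar h$. The standard example is *memory-$m$*, in which $h$ lists the last $m$ outcomes.

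A strategy is a vector $\mathbf p\in[\varepsilon,1-\varepsilon]^H$ of cooperation probabilities, where $0<\varepsilon<1/2$ is the error rate. A mutant $\mathbf p'$ and a resident $\mathbf p$ generate an irreducible Markov chain with stationary distribution $v(\mathbf p',\mathbf p)$. Let $A_n(\mathbf p',\mathbf p)$ be the mutant's long-run payoff per round, and let $x(\mathbf p)$ be the cooperation level among residents. The dynamics is

$$
\dot p_h=\left[\frac{\partial A_n(\mathbf p',\mathbf p)}{\partial p'_h}\Big|_{\mathbf p'=\mathbf p}\right],\qquad
\dot n=\nu\, n(1-n)\{\theta x-(1-x)\}. \tag{2}
$$

The square bracket replaces a velocity by zero when it points out of $[\varepsilon,1-\varepsilon]$. Such projected systems have unique absolutely continuous solutions [14]. The resource equation is the cooperation-level feedback of Ref. [4], with an arbitrary speed $\nu>0$. The feedback is *balanced* if $\theta=1$.

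Write $g=A_n(\mathbf p,\mathbf p)$, and define the relative values $V$ in resident play by

$$
g+V(h)=\mathbb E\{\pi_n(s)+V(hs)\mid h\}. \tag{3}
$$

Let the *advantage* $a_h$ be the change in the right-hand side when the focal action is $C$ instead of $D$. Under mutant play, the right-hand side exceeds the left by $(p'_h-p_h)a_h$. Averaging over states gives the standard identity [15]

$$
A_n(\mathbf p',\mathbf p)-g=\sum_h v_h(\mathbf p',\mathbf p)\,(p'_h-p_h)\,a_h. \tag{4}
$$

Hence the selection gradient is $v_ha_h$, where $v_h=v_h(\mathbf p,\mathbf p)$. Moreover, every rest point of the strategy dynamics at fixed $n$ is a Nash equilibrium.

## III. Results

A scheme *protects* the resource if there is an $n_*>0$ such that $\liminf_{t\to\infty}n(t)\ge n_*$ on every trajectory with $n(0)>0$. It *fails* in a given memory if, for every sufficiently small $\varepsilon$, a nonempty open set of initial conditions leads to $n(t)\to0$.

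**Theorem 1.** *Let $\theta=1$, and consider the condition*

$$
\rho_0^++\rho_0^-=b_0+c,\qquad c\le\rho_0^-\le\rho_0^+ . \tag{5}
$$

*(a) If (5) holds, the scheme protects the resource for every memory and every error rate.*

*(b) If (5) does not hold, the scheme fails in some memory.*

*(c) If (5) does not hold and $\rho_0^+<b_0$, the scheme fails in memory-$m$ for all sufficiently large $m$.*

**Theorem 2.** *Suppose that $\rho_0^++\rho_0^-\ne b_0+c$, and let $\theta,\xi>0$. There is a memory in which, for every sufficiently small $\varepsilon$, a nonempty open set of initial conditions gives*

$$
n(t)\to0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac1t\int_0^t x\,dt'<\xi .
$$

*If $\rho_0^+<b_0$, this holds in memory-$m$ for all sufficiently large $m$.*

Rescaling payoffs only changes the unit of time and $\nu$. We therefore set $b_0-c=1$ and write

$$
S=\rho_0^+-c,\qquad T=b_0-\rho_0^- .
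$$

The depleted-state payoffs are then $(1,S,T,0)$. Condition (5) reads $S=T\in[1/2,1]$, and $\rho_0^+<b_0$ reads $S<1$. Two consequences are worth stating.

(i) The region reported for reactive strategies [4] is given by $S>T$ and $S+T>0$. Every scheme in it fails in some memory.

(ii) The failure need not be visible in any equilibrium. Take $b_0=2$, $c=1$ and $\rho_0^\pm=1.9$, so that $S=0.9$, $T=0.1$, and cooperation is strictly dominant. Unconditional cooperation earns at least $0.9-O(\varepsilon)$, while residents earn $g=x$. Thus every rest point at $n=0$, in every memory, has $x\ge0.9-O(\varepsilon)$. Theorem 2 nevertheless gives open sets of memory-$m$ trajectories with mean cooperation below one per cent.

## IV. Incentives That Equalize the Payoffs

Let $S=T$. At $n=0$, two players who cooperate with probabilities $p$ and $p'$ both earn

$$
\phi(p,p')=S(p+p')-kpp',\qquad k=2S-1 .
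$$

### A. Proof of Theorem 1(a)

Here $0\le k\le S$, so $\phi$ is strictly increasing in each argument on $[\varepsilon,1-\varepsilon]^2$.

We first show that every rest point at $n=0$ has $x>1/2$. By Eq. (4), the resident earns at least as much as the mutant $p'_h\equiv1-\varepsilon$. Hence

$$
g\ge\phi(1-\varepsilon,\varepsilon)=S-k\varepsilon+k\varepsilon^2,
$$

with strict inequality unless $p_h\equiv\varepsilon$. On the other hand, $(p-\varepsilon)(p'-\varepsilon)\ge0$ gives

$$
g\le2x(S-k\varepsilon)+k\varepsilon^2 .
$$

Thus $x\ge1/2$. This excludes $p_h\equiv\varepsilon$, so in fact $x>1/2$.

Let $F$ be the selection gradient at $n=0$. The function $\|[F]\|$ is lower semicontinuous and vanishes only at rest points. By compactness, there is a $\chi\in(0,1)$ such that $\|[F]\|^2\ge\chi$ whenever $2x-1\le\chi$.

Since $S=T$, the function $A_0$ is symmetric, and $g_0(\mathbf p)=A_0(\mathbf p,\mathbf p)$ has gradient $2F$. The bracket is 1-Lipschitz in the velocity, so $\dot g_0\ge2\|[F]\|^2-O(n)$ along Eq. (2). Consequently

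$$
\Phi=\ln\frac n{1-n}+\frac\nu\chi\,g_0\qquad\text{satisfies}\qquad\dot\Phi\ge\nu\chi-O(n).
$$

Choose $n_1>0$ so that $\dot\Phi\ge\nu\chi/2$ for $0<n\le n_1$. Because $g_0$ is bounded, every trajectory leaves this region. During any later visit, $\ln\{n/(1-n)\}$ falls by at most $(\nu/\chi)(\max g_0-\min g_0)$. This gives $n_*$. ∎

### B. Failure for $S=T>1$

The maximum of $\phi(p,p)$ is $g^*=S^2/k<S$, attained at $p^*=S/k$. Choose $L$ with $SL/(L+1)>g^*$. The memory consists of a cycle

$$
h_1,\dots,h_L,h_0,\bar h_1,\dots,\bar h_L,\bar h_0
$$

and a chain of self-mirror states $e_1,\dots,e_{L'}$. Every outcome leads to the next state, with two exceptions:

- At $h_0$ and $\bar h_0$, any outcome other than $DD$ leads to $e_1$.
- At $e_{L'}$, the outcomes $CD$ and $DC$ lead to $h_1$ and $\bar h_1$, respectively. The other two lead to $e_1$.

Consider the box of strategies defined by

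$$
\begin{gathered}
p_{h_i}\ge1-\zeta\ \ (i\ge1),\qquad p_{h_0},\,p_{\bar h_i}\le\zeta\ \ (i\ge0),\\
|p_{e_i}-p^*|\le\zeta\ \ (i<L'),\qquad \tfrac14\le p_{e_{L'}}\le\tfrac34 .
\end{gathered}
$$

At $\zeta=n=0$ we have $x=L/(2L+2)<1/2$ and $g>g^*$. Also $V(h_1)=V(\bar h_1)\ge V(e_1)+L'(g-g^*)$.

For large $L'$, the advantage is therefore negative at $h_0$ and $\bar h_0$. At $e_{L'}$ it equals $(1-2p_{e_{L'}})\{V(h_1)-V(e_1)\}+O(1)$. At every other state it equals $S-kp_{\bar h}$ exactly when $n=0$.

Fix a small $\zeta>0$ and let $\varepsilon<\zeta$. For small $n$, selection points strictly inward on all the displayed faces of the box, and $x$ stays bounded away from $1/2$ from below. Hence $n\to0$ for $\theta=1$. ∎

The remaining case $S=T<1/2$ is treated in Sec. V D.

## V. Incentives That Leave a Payoff Difference

Suppose now that $S\ne T$. We first build an oscillation in which most moves are fixed by a script. We then arrange for selection to maintain the script.

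### A. An oscillation with little cooperation

A *plan* is a finite directed graph. At a node, the players play one round freely. Its outcome selects an edge, along which they play a fixed sequence of outcomes until the next node. An edge is specified by a length and by the frequencies of the four outcomes. In a *realization at scale $M$*, an outcome of frequency $f$ on an edge of length $L$ occurs $MLf+o(M)$ times.

Choose a small $\delta>0$, then a large integer $N$, and then a small $\kappa>0$. Put

$$
\gamma=\delta^3,\qquad\eta=\gamma/4,\qquad\Delta=(1-2\gamma)/N .
$$

The plan has a symmetric node $o$, nodes $1,\dots,N$, and a clock node. All nodes except $o$ come in mirror pairs.

1. At $o$, the outcomes $CC$ and $DD$ lead back to $o$ along an edge of length $\eta$ consisting of $DD$. An asymmetric outcome leads to node 1 along an edge of length zero. The player who cooperated then *owns* the odd nodes, and the other player owns the even nodes.

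2. At node $j$, only the owner's action matters. Defection selects an edge called *leaf* $j-1$. Cooperation leads to node $j+1$ along an edge of length zero, or selects leaf $N$ if $j=N$. Leaf $k$ has length one and ends at the clock. Its *stopper* is the player who owns the nodes with the parity of $k+1$. It pays $\gamma+(k+\frac12)\Delta$ to the stopper and $\gamma+(k-\frac12)\Delta$ to the other player.

3. At the clock, let $\alpha,\beta\in\{0,1\}$ indicate cooperation by the non-stopper and the stopper. The selected edge returns to $o$ and has length $\eta-\kappa\alpha+\kappa^2\beta$. Its total payoffs to these two players are, respectively,
$$
\eta/2+\kappa\alpha(3\beta-2)\qquad\text{and}\qquad\eta/2+\kappa^2\delta\beta-\Delta(\alpha-\tfrac12).
$$

These payoffs are feasible because $S\ne T$. A small frequency of $CD$ or $DC$ produces the difference between the players, and a mixture of $CC$ and $DD$ produces the mean. The second part is a centipede game [16] whose incentives are switched by the clock.

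Let $q_j$ be the owner's cooperation probability at node $j$, with $q_{N+1}=0$. Leaf $k$ is selected with probability $\lambda_k=q_1\cdots q_k(1-q_{k+1})$. Let $y$ and $w$ be the cooperation probabilities of the non-stopper and the stopper at the clock, and put $z=3w-2$.

Suppose that $n=0$, that the scripts are followed exactly, and that $p_o\in[\frac14,\frac34]$. The mean number of retries at $o$ is at most $5/3$. For large $M$, the mean number $M\Lambda$ of rounds between visits to the clock thus satisfies $1\le\Lambda\le1+3\eta$. It follows that

$$
\frac\gamma2\le g\le1-\frac\gamma2,\qquad
\max(g,x)\le2\gamma+(1-\lambda_0),\qquad
1-g\le2\gamma+(1-\lambda_N). \tag{6}
$$

With $V(o)=0$, the value of a state is the expected sum of $\pi_0-g$ until $o$ is reached. We compute advantages in units of $M$, omitting terms that vanish uniformly as $M\to\infty$.

At $o$, the advantage is $(1-2p_o)G+\frac12\{V(1)-V(\bar1)\}$. Here $G\ge\eta g$ is the mean of $V(1)$ and $V(\bar1)$ minus the value of a retry, and $|V(1)-V(\bar1)|\le2\Delta$. For large $N$, selection therefore points strictly into $[\frac14,\frac34]$ at both ends.

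The gain to the owner of node $j$ from leaf $k\ge j$, relative to leaf $j-1$, is

$$
D_{jk}=\begin{cases}(k-j)\Delta+\Delta(y-\frac12)+O(\kappa),&k-j\text{ even},\\ (k-j+1)\Delta,&k-j\text{ odd}.\end{cases} \tag{7}
$$

In the time $\tau$ given by $d\tau=dt/(2\Lambda)$, Eq. (4) yields, before projection,

$$
\begin{gathered}
q_j'=q_1\cdots q_{j-1}\sum_{k\ge j}q_{j+1}\cdots q_k(1-q_{k+1})D_{jk},\\
y'=\kappa(z+g),\qquad z'=3\kappa^2(\delta-g).
\end{gathered} \tag{8}
$$

On a time interval, write $\langle g\rangle_k=\int\lambda_kg\,d\tau\big/\int\lambda_k\,d\tau$.

**Lemma 1.** *There is an $e>0$ with the following property. Add measurable errors of size at most $e$ to Eq. (8), and confine $q_j,y,w$ by projection to $[\varepsilon,1-\varepsilon]$, where $\varepsilon\le e$. Suppose that $g$ obeys (6) and that $|z(0)|\le\delta^2$. Then time splits into consecutive cycles of bounded length. On each cycle, $\int\lambda_0\,d\tau\ge1$, $\int\lambda_N\,d\tau\ge1$, the mean of $1-\lambda_0$ is at most $C_0\delta$, and*

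$$
\langle g\rangle_0\in I_0=[\gamma/2,\,C_0\delta],\qquad\langle g\rangle_N\in I_N=[1-C_0\delta,\,1].
$$

*Here $C_0$ is an absolute constant.*

The proof is in Appendix A. The population spends most of its time at the poor leaf $0$. Yet an observer who samples only visits to leaf $N$ sees a payoff close to one.

### B. Maintaining the script

A *protocol* declares each state of a memory either *free* or *scripted*, and prescribes an outcome at each scripted state, consistently with mirror images. The *cost* of a step from a scripted state is the number of players who depart from the prescription. Steps from free states cost nothing.

The *core* is the set of states reachable from $o$ at zero cost. We require that the core realize the plan, with the nodes as its free states. We also require that every zero-cost path reach $o$ within a bounded number of steps.

In *ideal play*, $n=0$, all prescriptions are obeyed, and the free probabilities are arbitrary subject to $p_o\in[\frac14,\frac34]$. The loss from a unilateral deviation at a scripted state $h$ is then

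$$
d_h=g+V(h)-\pi_0(s)-V(hs), \tag{9}
$$

where $s$ is the prescribed outcome with the focal action reversed.

An *excursion* is a path whose first state is its only state in the core. We say that $h$ is *fed by leaf $k$* if all cheapest excursions to $h$ cost at least two, contain no free state, and start in leaf $k$. Starting in leaf $k$ means starting at a state that is visited once in each passage through that leaf with given roles, and at no other time. Such a state has ideal frequency $\lambda_k/(2M\Lambda)$.

**Lemma 2.** *Let $\delta$ be small and $M$ sufficiently large. Suppose that each scripted state $h$ is of one of two types:*

*(A) $d_h>0$ in every ideal play;*

*(B) $h$ is fed by a leaf $k\in\{0,N\}$, and $d_h$ is an affine function of $g$ alone that is positive on $I_k$.*

*Then, for all small $\varepsilon$, an open set of trajectories of Eq. (2) has $n\to0$ and long-run mean cooperation $O(\delta)$.*

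*Proof.* Let $\varepsilon+\mu_h$ be the probability of the unprescribed action at a scripted state $h$. Start with $0<\mu_h<\varepsilon^2$, $p_o\in(\frac14,\frac34)$, $|z|<\delta^2$ and a small $n>0$. Follow the trajectory until some $\mu_h$ reaches $\varepsilon^{3/2}$ or $n$ reaches $\varepsilon$. We show that neither happens.

Every ideal chain has a single recurrent class. By continuity and compactness, $v,V,g$ and $x$ differ from their ideal values by $o(1)$ as $\varepsilon\to0$, uniformly. Hence $p_o$ stays in $[\frac14,\frac34]$, and Lemma 1 applies with $g$ the ideal payoff. At states of type (A), $\mu_h$ cannot increase.

Let $h$ be of type (B), and let $r\ge2$ be the least cost of an excursion to $h$. The frequency $v_h$ is a sum over excursions to $h$. Each term is the frequency of the starting state times the probability of the path. Excursions of cost $j$ have length $O(j)$, so their number grows at most exponentially in $j$. Those of cost greater than $r$ therefore contribute $O(\varepsilon^{r+1})$. Each cheapest excursion has probability $\{1+o(1)\}\varepsilon^r$. Thus, before projection,

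$$
\mu_h'=-\varepsilon^r\{C_h\lambda_k\,d_h(g)+o(1)\},
$$

with a constant $C_h>0$.

The integral of this velocity over a complete cycle is negative, since

$$
\int\lambda_kd_h(g)\,d\tau=d_h(\langle g\rangle_k)\int\lambda_k\,d\tau\ge\min_{I_k}d_h>0 .
$$

An interval on which $\mu_h>0$ contains at most two incomplete cycles. Hence $\mu_h=O(\varepsilon^2)$ at all times.

By (6) and Lemma 1, the mean of $x$ over each cycle is $O(\delta)$, in either time variable. For small $\delta$, this is below $1/(1+\theta)$. Thus $\ln\{n/(1-n)\}$ decreases at least linearly, up to a bounded term. If $n(0)$ is small enough, $n$ stays below $\varepsilon$ and tends to zero. ∎

### C. A memory for every scheme with $S\ne T$

Give each edge of the plan its own states. Outcomes that differ only in a non-owner's action share an edge. Add five chains of self-mirror scripted states, each ending at $o$:

| Chain | Prescribed outcomes | Value at its start | An unprescribed outcome leads to the start of |
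|---|---|---|---|
| $Q$ | $(DD)^{L}$ | $-Lg$ | $Q_N$ |
| $Q_k$, $k\in\{0,N\}$ | $(DD)^{2L}$ | $-2Lg$ | $P_k$ |
| $P_N$ | $(DD)^{L^2}$ | $-L^2g$ | $P_0$ |
| $P_0$ | $(DD)^{L^2+L}(CC)^L$ | $-L^2g+L(1-2g)$ | $P_N$ |

An unprescribed outcome in leaf $k\in\{0,N\}$ leads to the start of $Q_k$. Elsewhere in the core, it leads to the start of $Q$.

Core values are $O(M)$, and $g\ge\gamma/2$. For large $L$, the scripted states of the core, $Q$, $Q_0$ and $Q_N$ are therefore of type (A).

The states of $P_k$ can be reached at cost two from leaf $k$, and all other excursions to them cost at least three. Hence they are fed by leaf $k$. A deviation from $P_N$ loses at least $L(2g-1)-O(1)$, and a deviation from $P_0$ loses at least $L(1-2g)-O(1)$. These bounds are positive on $I_N$ and $I_0$, respectively, so both chains are of type (B).

Each of the last two chains thus serves as the threat that enforces the other. No single value of $g$ supports both threats, but selection samples the two chains at different times.

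### D. Completion of the proofs

Section V C and Lemma 2 prove the first assertion of Theorem 2. Appendix B constructs, for $S<1$ and all large $m$, a protocol on memory-$m$ that satisfies Lemma 2. This proves the second assertion, and hence Theorem 1(b) and (c) for $S\ne T$.

Only $S=T<1/2$ remains. Choose $\gamma\in(\max(S,0),\frac12)$ and a small $\eta$. Keep the node $o$ and its retry edge. Let an asymmetric outcome assign roles and select a single leaf of length one that returns to $o$. This leaf has $CC$ with frequency $\gamma$ and $DD$ otherwise.

As before, $p_o$ is confined to $[\frac14,\frac34]$. For small $\eta$ and large $M$, both $g$ and $x$ lie in a short closed interval $I_N\subset(\max(S,0),\frac12)$ around $\gamma$. Regard the leaf as leaf $N$, with $\lambda_N=1$, and take unit time intervals as cycles. Appendix B and the proof of Lemma 2 then apply, with $x\le\max I_N<\frac12$ in place of the bound $O(\delta)$. This gives $n\to0$ for $\theta=1$ and completes Theorem 1. ∎

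## VI. Discussion and Conclusions

Under balanced feedback, an institution that does not know the players' memory has exactly one segment of reliable schemes. It must make unilateral cooperation and unilateral defection equally profitable. Within that constraint, the punishment must cover the cost of cooperation, and the reward must be at least as large as the punishment. Neither instrument suffices alone, and raising just one of them from a reliable scheme destroys the guarantee.

The failures have a common cause when $S\ne T$. Selection on a rarely used response reflects the conditions under which that response is used. In an oscillating population, these conditions can differ greatly from the usual ones. A stability analysis of the rest points cannot detect this effect.

Our negative results concern guarantees. They start from a scarce resource and use large memories, with error rates that are small relative to the memory. We make no claim that the basins are large. For $\rho_0^+\ge b_0$, our counterexamples use memories other than memory-$m$, and we have not determined which of those schemes fail in memory-$m$ itself. The least memory needed for failure, and the effects of discounting and polymorphism, also remain open.

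## Appendix A: Proof of Lemma 1

All intervals below have length at most $\kappa^{-3}$, and all drift estimates have strict margins. For small $e$ the errors can therefore be absorbed, and we omit them.

### 1. Response of the centipede

If $y\ge2/3$, Eq. (7) gives $D_{jk}\ge\Delta/7$ for all $k\ge j$. Projection cannot increase the distance to a point of the allowed interval, so

$$
\tfrac12\{(1-\varepsilon-q_j)^2\}'\le-\lambda_{j-1}\Delta/7 .
$$

If $y\le1/3$, then $D_{jj}\le-\Delta/7$ and $D_{jk}\le2$, so

$$
\tfrac12\{(q_j-\varepsilon)^2\}'\le-\lambda_j\Delta/7+2\sum_{k>j}\lambda_k .
$$

Integrate these inequalities, using backward induction on $j$ for the second. With a constant $C_N$ independent of $\kappa$, we obtain

$$
\int(1-\lambda_N)\,d\tau\le C_N\ \text{ while }y\ge\tfrac23,\qquad
\int(1-\lambda_0)\,d\tau\le C_N\ \text{ while }y\le\tfrac13 . \tag{A1}
$$

### 2. The four phases

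While $y$ and $w$ are away from their boundaries, Eq. (8) gives

$$
(z+3\kappa y)'=3\kappa^2(z+\delta), \tag{A2}
$$

whatever the value of $g$. At the lower boundary of $y$ the equality becomes $\ge$, and at the upper boundary it becomes $\le$. The estimates below keep $z$ within $O(\delta^2)$ of $[-1,0]$, so $w$ never reaches a boundary.

*Rise.* This phase starts with $|z|\le\delta^2$ and ends when $y$ reaches its upper boundary. By (A2), $z+3\kappa y$ increases at rate at least $2\kappa^2\delta$, and $z\ge-2\delta^2$. After time $2\delta/\kappa^2$ we have $z\ge\delta^2$, and hence $y'\ge\kappa\delta^2$. The phase therefore lasts at most $3\delta/\kappa^2$. Since $z'\le3\kappa^2\delta$, it ends with $z=O(\delta^2)$.

*High phase.* This lasts until $z=-1+\delta^2$. By (6), $y'\ge-\kappa(1-\lambda_N)$. By (A1), $y$ falls by at most $\kappa C_N$ and so stays above $2/3$. Equations (6), (8) and (A1) give the duration $\{1+O(\delta)\}/(3\kappa^2)$.

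*Fall.* This lasts until $y$ reaches its lower boundary. By (A2), $z+3\kappa y$ decreases at rate at least $2\kappa^2$. After time $2\delta^2/\kappa^2$ we have $z\le-1-\delta^2$, and hence $y'\le-\kappa\delta^2$. The phase lasts at most $3\delta^2/\kappa^2$ and ends with $z=-1+O(\delta^2)$.

*Low phase.* This lasts until $z=-\delta^2$. Now $y'\le\kappa(1-\lambda_0)$, so $y$ stays below $1/3$. The duration is $\{1+O(\delta)\}/(3\delta\kappa^2)$. A new rise then begins.

Summing over the four phases and using (6) and (A1), we find

$$
\int\lambda_N\,d\tau\ge\frac1{4\kappa^2},\qquad
\int(1-\lambda_0)\,d\tau\le\frac1{\kappa^2},\qquad
\int\{\lambda_N(1-g)+\lambda_0g\}\,d\tau=O\!\left(\frac\delta{\kappa^2}\right).
$$

Together with the durations, these estimates prove the lemma. ∎

## Appendix B: Construction of the protocol in memory-$m$

Assume $S<1$, and choose $\delta$ so that $I_N\subset(S,1]$. The difficulty is that every word of $m$ outcomes is now a state with its own evolving coordinate. As in bounded-memory folk theorems [9], we write information into the play itself.

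We call outcomes *letters* and states *windows*, and write $0=DD$ and $1=CC$. An *error* is a letter other than the prescribed one. Put

$$
\ell=\lceil m^{1/3}\rceil,\qquad B=\lceil m^{2/3}\rceil,\qquad M=m^2,\qquad Z=0^\ell .
$$

Implicit constants do not depend on $m$. Every definition is completed by its mirror image.

### 1. Code words

A *label* is a word of length $\ell$ that begins with $1^601$, ends with $01^5$, and has no other adjacent 1s. Both symmetric and asymmetric labels are more numerous than any power of $m$. We use two disjoint families of labels, called *keys* and *headers*.

We also choose distinct *tags* $Y_0,\dots,Y_m$ over $\{0,1\}$, of a common length $\ell'=O(\log m)$. Each begins with $01110$, ends with $01$, and has no other adjacent 1s. Writing a tag can never complete a label.

Each key has a *script* $s^BZK'$, where $s$ is a letter and $K'$ is the next key. A key that represents a node is instead followed by one free round and then by $ZK'$, where $K'$ depends on the outcome.

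We realize each edge of the plan by its own sequence of keys, taking them asymmetric where roles have been assigned. All edges into a node end with a common *approach* of between $2m$ and $3m$ letters. Each node is then a single window. The approach to $o$ and the retry edge are symmetric. Keys, copies of $Z$ and approaches occupy only $o(M)$ rounds. The keys used so far have *level* 0. Fix one of them, $K_*$, in leaf $N$, with $s=0$ and more than $4m$ letters from either end.

Add a penalty path of symmetric keys, all with $s=0$. It has four segments of about $m^3$ letters, whose keys have levels $4,3,2,1$ in that order. It then joins the approach to $o$. Let $W_j$ be the first key of level $j$.

The *plain rule* reads the letters after a key, starting from that key's level and script. An error raises the level by one. If the new level is $j\le4$, the remaining script is replaced by $ZW_j$. At level 5 the rule *waits*, meaning that it prescribes only 0 from then on.

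There is one exception. The letter 1 directly after $K_*$, called the *trigger*, sets the level to 4 and the script to $ZJ_0ZW_1$, where $J_0$ is an asymmetric header. The trigger has cost two.

**Parsing fact.** *Under the plain rule, with at most five errors after the key, the only labels completed are those being written by the current script.*

Indeed, in an error-free stretch the word $1^601$ occurs only at the start of an intended label. Suppose that a completed label contains an error. If its first error precedes its last five letters, those five 1s are also errors, because each error is followed by $\ell$ prescribed zeros. That makes six errors. Otherwise the label starts where an intended label starts. Its last five letters are then prescribed to be 1, so none of them is an error.

Now list all triples $(f_i,K_i,u_i)$, $i\ge1$, of the following kind:

- $f_i$ is any word of length $\ell'-1$;
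- $K_i$ is a key;
- $u_i$ is a word that completes no further key after $K_i$, and at whose last letter the plain rule begins to wait.

Each $u_i$ has length at most $B+O(\ell)$ and at most five errors. The number of triples is therefore polynomial in $m$. Give each triple its own asymmetric header $J_i$, so that all headers and their mirror images are distinct. Put $K_0=W_1$, let $f_0$ and $u_0$ be empty, and define the concatenation

$$
\Theta=\prod_{i\ge0}\left(ZJ_iZf_iK_iu_iZ1^{\lfloor m/2\rfloor}\right)\,ZK_o ,
$$

where $K_o$ is the first key of the approach to $o$. The trigger thus starts a script that reproduces every way of reaching the waiting level.

No label can straddle a copy of $Z$. None can start inside $f_i$, since it would contain the initial $1^6$ of $K_i$ in the wrong place. By the parsing fact, the only labels in $\Theta$ are the displayed ones and copies of $J_0$ or $\bar J_0$ inside some $u_i$.

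### 2. Prescriptions

If a window contains a key, write it as $fKu$, where $K$ is its last key. The window is *active* if $|f|\ge\ell'$. All other windows, with or without a key, are *inactive*.

*Active windows.* If $|u|\ge2m/3$, wait. Otherwise, check whether a header ends within the $2B$ letters before the end of $K$. All such headers are visible in the window.

- If none does, use the plain rule.
- If one does, call $K$ *shadowed* and take the earliest such header. If the text from that header onward agrees with $\Theta$ (or $\bar\Theta$) from the header's displayed position, prescribe the next letter of that word. Otherwise wait.

The free states are the windows ending in an unshadowed node key.

*Inactive windows with a key.* Write $u=u'u''$ with $|u''|=\ell'-1-|f|$, and let $j$ be the number of nonzero letters in $u'$. If $u''$ is a prefix of $Y_j$, prescribe the next letter of $Y_j$. Otherwise prescribe 0. A tag written in this way is completed just as the window ceases to contain $K$.

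*Windows without a key.* The continuation of $Y_j$ is $0^{2B}Y_{j-1}$ for $j\ge1$, and that of $Y_0$ is $0^{2B}W_4$.

- If the window ends with a tag and a proper, possibly empty, prefix of its continuation, prescribe the next letter of the continuation.
- If it consists of zeros followed by a nonempty proper prefix of $Y_m$, prescribe the next letter of $Y_m$. This includes the window $0^m$.
- Otherwise prescribe 0.

These cases are unambiguous, because a proper prefix of a continuation contains no tag. Every zero-cost path follows these scripts to $o$ within a bounded time. All core windows are active and use the plain rule at level 0.

### 3. Scripted active windows are of type (A)

Write $V(W_j)$ for the value of a window ending in an unshadowed $W_j$. Write $U_j$ for the value of a keyless window ending in $Y_j$. Since $g\ge\gamma/2$,

$$
V(W_1)\le-\gamma m^3/4,\qquad V(W_{j+1})\le V(W_j)-\gamma m^3/4,
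$$

$$
U_0=V(W_4)-2Bg+O(\ell),\qquad U_{j+1}=U_j-2Bg+O(\ell'). \tag{B1}
$$

*Waiting windows.* Their values are at most $U_0+O(\ell')$. A unilateral deviation writes an asymmetric letter. This completes no key and changes the eventual tag from $Y_j$ to $Y_{j+1}$. The loss is $2Bg+O(\ell')>0$.

*Other windows under the plain rule.* At level 0, values are $O(m^2)$. At level $j\in\{1,\dots,4\}$, outside the trigger script, they are at least $V(W_j)-O(\ell)$. A unilateral deviation is never the trigger. By the parsing fact, a deviation at level $j\le3$ leads to the value $V(W_{j+1})+O(\ell)$, and one at level 4 leads to waiting. In each case (B1) and the preceding inequalities give a positive loss.

*Windows following $\Theta$, including the trigger script.* Each factor in the product defining $\Theta$ contributes at least $(1-g)m/2-O(B)>0$ to the value. Any final part of a factor contributes at least $-O(B)$. These windows therefore have value at least $-O(m)$.

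A deviation from such a window leads to waiting. In the trigger script this follows from the parsing fact. Afterwards it is immediate unless the deviation completes a key. A key completed within $2B$ letters of the end of the current header $J_i$ is shadowed by $J_i$ and disagrees with $\Theta$, so the window again waits. A key completed later would have to start at the next displayed header or key. The last letter of that label is prescribed to be 1, so a deviation cannot complete it. The loss is thus positive.

### 4. Losses at inactive windows

All prescriptions at inactive windows are symmetric. A unilateral deviation therefore writes an asymmetric letter. After it, $m$ zeros are prescribed and the window $0^m$ is reached. The value after the deviation is $V(0^m)-mg$.

Without a deviation, there are two possibilities.

- The play consists of $k$ zeros, $1\le k\le m$, and reaches $0^m$. Equation (9) then gives
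$$
d_h=(m-k+1)g-S\ge g-S .
$$
- After at most $O(B)$ zeros, the play is writing a tag or a continuation. The bound holds because no run of zeros in those words is longer than $2B+1$. By (B1), $V(h)\ge U_m-O(B)=V(0^m)-O(B)$. Hence $d_h\ge mg-O(B)$.

In both cases, ideal play from $h$ and from $hs$ is deterministic until $o$. Thus $d_h$ is an affine function of $g$ alone, and it is positive on $I_N$.

### 5. Inactive windows are fed by leaf $N$

Take a cheapest excursion to an inactive window. Its last step from an active to an inactive window leads to some $h^*=fKu$ with $|f|=\ell'-1$. Let $t_1$ be the first time, at or after the completion of this occurrence of $K$, at which the window is shadowed or waiting.

We claim that the excursion has cost at most four up to $t_1$. To see this, we build a competing path that starts with the trigger at the core window ending in $K_*$, or at its mirror image.

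If the window at $t_1$ is following $\Theta$ or $\bar\Theta$, the competitor follows that word to the same place and then copies the excursion. It pays two, plus the excursion's cost after $t_1$.

Otherwise the excursion waits from $t_1$ until $h^*$. Since $u$ is long and completes no key, we can write $u=u_iu^+$ for a listed triple $(f,K,u_i)$. The competitor follows $\Theta$ to the end of $u_i$ and then plays $u^+$. It pays nothing while $u^+$ agrees with $\Theta$, and at most two at the first disagreement. After that it waits, and pays what the excursion pays. It reaches $h^*$ and copies the rest. Its total cost is at most four plus the excursion's cost after $t_1$. Minimality proves the claim.

Now consider the last core or free window on the excursion before $t_1$. It uses the plain rule at level 0. Suppose that no trigger occurs between this window and $t_1$. There are at most four errors, so the parsing fact, applied from key to key, shows that no header appears and that the level never exceeds four. The window at $t_1$ is then neither shadowed nor waiting, a contradiction.

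A trigger therefore occurs. Before the first one, the parsing fact shows that $K_*$ can be completed only by following leaf $N$ without error. Since $K_*$ lies more than $m$ letters inside the leaf, this trigger is fired from the core. It must then be the first step of the excursion.

Hence the excursion starts in leaf $N$, costs at least two, and has no free state before $t_1$. It has none afterwards either, because all later windows are shadowed, waiting or inactive. Every inactive window is thus of type (B), and Lemma 2 applies for all sufficiently large $m$. ∎
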